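\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tp}{top}

\title{Verifying that a two-output linear ODE model is identifiable from a well-chosen trajectory is $\Pi_3$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider parametric linear ODE models with $m$ outputs and no inputs. Such a model is identifiable from $k$ experiments if every admissible parameter value has $k$ output trajectories that no other admissible value can produce. The initial states may depend on the parameter value and are not revealed with the data. Ovchinnikov and Soto related identifiability of one-output models to injectivity of polynomial maps. For the pointwise notion just described, we determine the complexity over every field and for all $m$ and $k$. If $m\leqslant k$, the problem is equivalent to injectivity and is complete for the universal theory of the field. If $m>k$, it is complete for the $\forall\exists\forall$ theory. Over the reals, with integer input and $m\geqslant k+2$, it stays complete for this third level when a null set of parameter values may be ignored. If almost all real initial states are required to work, the problem is equivalent to injectivity for all $m$ and $k$.
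\end{abstract}

\section{Introduction}
Before the parameters of an ODE model are fitted to data, one needs to know whether the data can determine them at all. The answer depends on the experiment, since a trajectory may fail to excite the part of the model in which a parameter appears. For this reason, classical definitions of global identifiability ask for the existence of an informative experiment~\cite{LG}. Other definitions ask that a generic experiment be informative~\cite{HOPY}. For linear models, identification from one fully observed trajectory is analyzed in~\cite{SRS}. One generic trajectory carries the same information as the input-output (IO) equations if there is one output, but this can fail if there are several~\cite{OPT}. The number of generic experiments that is then needed is studied in~\cite{OPPS}.

The complexity of the question was taken up by Ovchinnikov and Soto~\cite{OS}. They reduce injectivity of polynomial maps to identifiability over fields that are finite or of characteristic zero. Conversely, they reduce IO-identifiability, and identifiability with \emph{one} output, to injectivity of maps given in unexpanded form. This leaves these problems between NP-hardness and the algebraic class co-NP, and it gives no upper bound for identifiability with several outputs. For other kinds of models, hardness for the universal theory of the reals is known: see~\cite{DZBL} for structural causal models and~\cite{ZJ} for hidden Markov models. All these lower bounds involve one block of quantifiers.

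We work with pointwise identifiability on a given domain (Remark~\ref{rem:OS} compares it with the definition in~\cite{OS}), and we allow $m$ outputs and $k$ experiments whose initial states may be chosen according to the parameter value. Over every field, we show that the equivalence with injectivity holds for $m\leqslant k$, even with expanded cubic maps. For $m>k$, the problem is instead complete for the third level of the polynomial hierarchy of the field. So, for one experiment, adding a second output raises the complexity by two quantifier alternations. Over $\mathbb{Q}$, the two-output problem is undecidable even with an oracle for injectivity.

Identifiability is often required only for almost all parameter values. Over $\R$, we prove that the third level is still reached in this case if $m\geqslant k+2$. We also show that the problem returns to the first level, for every number of outputs, if almost all initial states must be informative. Complete problems for the third level over $\R$ are scarce: the authors of~\cite{Devil} report knowing none beyond decision problems for formulas.

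Section~\ref{sec:defs} fixes the terminology and lists the results that we quote. The theorems are stated in Section~\ref{sec:main}. Their lower bounds are proved in Section~\ref{sec:lower} and their upper bounds in Section~\ref{sec:upper}.

\section{Definitions}\label{sec:defs}
Let $\F$ be a field. A \emph{model} is a system
\begin{equation}\label{eq:sys}
\Sigma=\begin{cases} x'=A(\alpha)x,\\ y=C(\alpha)x\end{cases}
\end{equation}
with $n$ states, $m$ outputs, and parameters $\alpha$ ranging over a domain $D\subset\F^s$. The entries of $A$ and $C$ are quotients of expanded polynomials, with exponents written in unary. The set $D$ is given by a quantifier-free formula, which may contain inequalities if $\F=\R$. Points at which a denominator vanishes are removed from $D$.

The \emph{trajectory} with initial state $\xi\in\F^n$ is the sequence
\[
Y(\alpha,\xi)=\big(C(\alpha)A(\alpha)^j\xi\big)_{j\geqslant0}.
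\]
Over $\R$ or $\mathbb{C}$, it lists the derivatives of the output at time $0$, and so it determines the output. The \emph{behavior} of $\alpha$ is the vector space $B(\alpha)=\{Y(\alpha,\xi)\mid\xi\in\F^n\}$. Differentiation $\partial$ acts on sequences as the shift, and $B(\alpha)$ is an $\F[\partial]$-module.

\begin{definition}
Let $\alpha\in D$ and $\xi=(\xi_1,\ldots,\xi_k)\in(\F^n)^k$. A \emph{rival} of $\alpha$ for $\xi$ is a point $\beta\in D\setminus\{\alpha\}$ such that $Y(\alpha,\xi_\nu)\in B(\beta)$ for all $\nu$. The tuple $\xi$ is \emph{informative} for $\alpha$ if there is no rival.
\end{definition}

\begin{definition}\label{def:id}
The pair $(\Sigma,D)$ is \emph{identifiable from $k$ experiments} if every $\alpha\in D$ has an informative $k$-tuple. It is \emph{IO-identifiable} if the map $\alpha\mapsto B(\alpha)$ is injective on $D$.
\end{definition}

\begin{remark}\label{rem:OS}
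The definitions in~\cite{OS} are phrased in terms of subfields of $\F(\alpha)$, whereas the reductions there treat identifiability as injectivity of a coefficient map on $D$. These two readings differ. In $y''=\alpha_1y+\alpha_1\alpha_2y'$, both parameters are rational functions of the coefficients, but the coefficient map is not injective on $\F^2$. We follow the second, pointwise, reading. We make no claim about the complexity of the field-theoretic notion.
\end{remark}

\begin{example}
Let $\F=\R$, let $\alpha_1\neq0$ and $0<\alpha_2<1$, and consider
\[
x_1'=\alpha_1x_1,\quad x_2'=\alpha_1x_2,\quad x_3'=-\alpha_1x_3,\qquad y_1=x_1+x_3,\quad y_2=x_2+\alpha_2x_3.
\]
If $x_1(0)x_3(0)\ne0$, the only candidate for a rival is $(-\alpha_1,\,x_2(0)/x_1(0))$. It is a rival exactly when $0<x_2(0)/x_1(0)<1$. Thus one experiment suffices, although an open set of initial states is uninformative.
\end{example}

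The next lemma is standard linear algebra. Let $O(\alpha)$ be the matrix obtained by stacking $C(\alpha)A(\alpha)^j$ for $0\leqslant j<2n$.

\begin{lemma}\label{lem:basic}
Let $\alpha,\beta\in D$.
\begin{enumerate}
\item $Y(\alpha,\xi)=Y(\beta,\eta)$ if and only if $O(\alpha)\xi=O(\beta)\eta$.
\item Let $m\leqslant k$. Then $\alpha$ has an informative $k$-tuple if and only if no $\beta\in D\setminus\{\alpha\}$ satisfies $B(\alpha)\subset B(\beta)$. If this holds and $\F=\R$, then all $k$-tuples outside a proper algebraic subset are informative for $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
The difference of the two trajectories is annihilated by the product of the characteristic polynomials of $A(\alpha)$ and $A(\beta)$, evaluated at $\partial$. This product is monic of degree $2n$, which proves (1).

The dual of $B(\alpha)$ is generated as an $\F[\partial]$-module by the $m$ coordinates of the $0$th term, since a sequence killed by all shifts of these functionals is zero. A square matrix is similar to its transpose, so $B(\alpha)$ is isomorphic to its dual. Hence some $k$ trajectories generate $B(\alpha)$. A rival $\beta$ for their initial states satisfies $B(\alpha)\subset B(\beta)$. Conversely, every $\beta\neq\alpha$ with $B(\alpha)\subset B(\beta)$ is a rival for all tuples. Finally, generating $B(\alpha)$ is a maximal rank condition on the tuple, so it is Zariski open.
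\end{proof}

\begin{definition}
For $j\in\{1,3\}$, the class $\Pi_j(\F)$ consists of the problems that reduce in polynomial time to deciding the truth over $\F$ of sentences
\[
\forall v\ \varphi(v)\quad(j=1),\qquad\qquad \forall u\ \exists w\ \forall v\ \varphi(u,w,v)\quad(j=3).
\]
Here $u,w,v$ are tuples of variables and $\varphi$ is quantifier-free. We use two models of computation. In the \emph{Blum--Shub--Smale (BSS) model}, coefficients lie in $\F$ and field operations have unit cost. In the \emph{bit model}, coefficients are integers written in binary and reductions are computed by Turing machines.
\end{definition}

In the BSS model, $\Pi_1(\F)$ is co-$\mathrm{NP}_\F$. In the bit model, $\Pi_j(\R)$ is the class $\Pi_j\R$ of~\cite{SS}, and $\Pi_j(\F)=\Pi_j^p$ for finite $\F$. We use three known facts.

\begin{itemize}
\item[(F1)] Given a quantifier-free formula $\varphi(u)$, one computes in polynomial time polynomials $f_1,\ldots,f_N$ of degree at most $2$ such that $\varphi(u)\Leftrightarrow\exists z\ f_1(u,z)=\ldots=f_N(u,z)=0$. The same holds for a condition on $u$ tested by a polynomial-time BSS machine. No constants are needed beyond those of the formula or the machine~\cite[Chapter~5]{BCSS}.
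\item[(F2)] Over $\R$, let $\exists^*$ mean ``for all points of some nonempty open set'', and let $\forall^*$ mean ``for all points outside a set with empty interior''. In a prenex formula with boundedly many blocks, a block $\exists^*$ can be replaced by a block $\exists$, and a block $\forall^*$ by a block $\forall$, at the cost of changing the variables and the matrix. This takes polynomial time and introduces no new constants~\cite{Koiran,BC}.
\item[(F3)] In the bit model, it is $\Pi_3(\R)$-complete to decide
\begin{equation}\label{eq:bounded}
\forall u\in[-1,1]^d\ \ \exists w\in[-1,1]^r\ \ \forall v\in[-1,1]^l\quad p(u,w,v)\leqslant0
\end{equation}
for an expanded integer polynomial $p$~\cite[Corollary~1.3 and Proposition~2.11]{SS}.
\end{itemize}
A semialgebraic set has empty interior exactly when it has measure zero. So, for the sets that occur below, $\forall^*$ means ``for almost all''.

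\section{Main result}\label{sec:main}
Fix positive integers $m$ and $k$. We consider the languages
\begin{align*}
L_{\mathrm{inj}}&:=\{(g,D)\mid\text{the expanded polynomial map $g$ is injective on $D$}\},\\
L_{\mathrm{gioid}}&:=\{(\Sigma,D)\mid(\Sigma,D)\text{ is IO-identifiable}\},\\
L_{m,k}&:=\{(\Sigma,D)\text{ with $m$ outputs}\mid\text{every $\alpha\in D$ has an informative $k$-tuple}\}.
\end{align*}
For $\F=\R$, we define three variants of $L_{m,k}$ by changing its condition as follows.
\begin{itemize}
\item $L^{\mathrm{ae}}_{m,k}$: almost every $\alpha\in D$ has an informative $k$-tuple.
\item $L^{\mathrm{op}}_{m,k}$: almost every $\alpha\in D$ has a nonempty open set of informative $k$-tuples.
\item $L^{\mathrm{gen}}_{m,k}$: for every $\alpha\in D$, almost all $k$-tuples are informative.
\end{itemize}

\begin{theorem}[Main result]\label{thm:main}
The following hold over every field $\F$, in both models of computation.
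\begin{enumerate}
\item If $m\leqslant k$, then $L_{m,k}$, $L_{\mathrm{gioid}}$, and $L_{\mathrm{inj}}$ are $\Pi_1(\F)$-complete. Each of them is polynomial-time equivalent to injectivity on $\F^s$ of expanded maps of degree at most $3$.
\item If $m>k$, then $L_{m,k}$ is $\Pi_3(\F)$-complete. Hardness holds already if $D=\F^s$, the matrix $A$ is constant, and the entries of $C$ are polynomials of degree at most $4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:one}, \ref{lem:hard}, and~\ref{lem:upper}.
\end{proof}

\begin{theorem}\label{thm:real}
The following hold over $\R$ in the bit model.
\begin{enumerate}
\item If $m\geqslant k+2$, then $L^{\mathrm{ae}}_{m,k}$ and $L^{\mathrm{op}}_{m,k}$ are $\Pi_3(\R)$-complete. Hardness holds already if $D$ is a product of open intervals and $A$ is constant and diagonal.
\item If $m\leqslant k$, then $L^{\mathrm{ae}}_{m,k}=L^{\mathrm{op}}_{m,k}\in\Pi_1(\R)$.
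\item For all $m$ and $k$, the language $L^{\mathrm{gen}}_{m,k}$ is $\Pi_1(\R)$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:one}, \ref{lem:gap}, and~\ref{lem:upper}.
\end{proof}

\subsection{Lower bounds for identifiability and IO-identifiability}\label{sec:lower}
Appending zero outputs changes none of the properties above. So each lower bound needs a proof only for the smallest $m$ in its range.

The first lemma combines the companion system of~\cite{OS} with a variant of the map used in~\cite{BKK}.

\begin{lemma}\label{lem:one}
The languages $L_{\mathrm{inj}}$, $L_{\mathrm{gioid}}$, $L_{1,k}$ and, over $\R$, $L^{\mathrm{gen}}_{1,k}$ are $\Pi_1(\F)$-hard. For $L_{\mathrm{inj}}$, maps of degree at most $3$ on $\F^s$ suffice.
\end{lemma}
\begin{proof}
By (F1), it is $\Pi_1(\F)$-hard to decide that quadratic polynomials $f_1,\ldots,f_N$ have no common zero. This happens if and only if
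\[
g(v,t)=(v,\ tf_1(v),\ldots,tf_N(v))
\]
is injective. Let $g_1,\ldots,g_n$ be the components of $g$, and write
\[
y^{(n)}=g_1(\alpha)y+\ldots+g_n(\alpha)y^{(n-1)}
\]
in the form~\eqref{eq:sys}. The first $n$ terms of a trajectory are arbitrary. Hence $B(\alpha)$ has dimension $n$ and determines $g(\alpha)$, and
\[
B(\alpha)\subset B(\beta)\iff B(\alpha)=B(\beta)\iff g(\alpha)=g(\beta).
\]
The claim follows from Lemma~\ref{lem:basic}(2).
\end{proof}

\subsubsection{Jordan blocks and three quantifiers}
When $m>k$, the experiments may be unable to generate the whole behavior. The submodule that they do generate will encode the existentially quantified variables. We use only the eigenvalues $0$ and $1$, which are available in every field.

\begin{lemma}\label{lem:blocks}
For $\lambda\in\{0,1\}$, let $R_\lambda=\F[\eps]/(\eps^{r_\lambda})$, and let $G_\lambda(\alpha)$ be an $m\times d_\lambda$ matrix over $R_\lambda$ whose coefficients are polynomials in $\alpha$. There is a model with $m$ outputs, constant $A$, and state $(\rho_0,\rho_1)\in R_0^{d_0}\times R_1^{d_1}$ with the following property. Two trajectories, possibly with different parameter values, coincide if and only if their pairs
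\[
\big(G_0(\alpha)\rho_0,\ G_1(\alpha)\rho_1\big)
\]
at the initial state coincide. The nonzero entries of $C$ are coefficients of entries of $G_0$ and $G_1$.
\end{lemma}
\begin{proof}
Let $\tp$ extract the coefficient of $\eps^{r_\lambda-1}$ in each coordinate, and set
\[
\rho_\lambda'=(\lambda+\eps)\rho_\lambda,\qquad y=\tp(G_0\rho_0)+\tp(G_1\rho_1).
\]
With $e_\lambda=G_\lambda\rho_\lambda$ at the initial state, the $j$th term of the trajectory is $\sum_\lambda\tp((\lambda+\eps)^je_\lambda)$. This is linear in $(e_0,e_1)$. If it vanishes for all $j$, then $\sum_\lambda\tp(Q(\lambda+\eps)e_\lambda)=0$ for every polynomial $Q$. By the Chinese remainder theorem, $(Q(\eps),Q(1+\eps))$ runs through $R_0\times R_1$. The pairing $\tp(ab)$ is nondegenerate on $R_\lambda$, so $e_0=e_1=0$.
\end{proof}

\begin{lemma}\label{lem:hard}
The language $L_{k+1,k}$ is $\Pi_3(\F)$-hard, under the restrictions in Theorem~\ref{thm:main}(2).
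\end{lemma}
\begin{proof}
Consider a sentence $\forall u\,\exists w\,\forall v\ \varphi(u,w,v)$. After adding dummy variables, $w$ has $kr$ coordinates, and we view it as a row vector of length $k$ over $R_0=\F[\eps]/(\eps^r)$.

For a $(k+1)\times k$ matrix $M$ over $R_0$, let $M^+$ consist of its first $k$ rows and let $M^-$ be its last row. Let $\chi(u,M)$ be the existential condition
\[
\exists w,v\ \Big[\neg\varphi(u,w,v)\ \wedge\ \big(M^-=wM^+\ \vee\ \exists c\in\F^k\setminus\{0\}\ \ M^+|_{\eps=0}\,c=0\big)\Big].
\]
It has two properties.
\begin{itemize}
\item[(a)] If $\forall w\,\exists v\ \neg\varphi(u,w,v)$, then $\chi(u,M)$ holds for all $M$. Indeed, either $M^+$ is singular modulo $\eps$, or we can take $w=M^-(M^+)^{-1}$.
\item[(b)] If $\forall v\ \varphi(u,w^*,v)$ and the columns of $H=\binom{I_k}{w^*}$ lie in $MR_0^k$, then $\chi(u,M)$ fails. Indeed, $H=MT$ gives $M^+T=I_k$ and $M^-T=w^*$. So $M^+$ is invertible, and $M^-=wM^+$ forces $w=w^*$.
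\end{itemize}
By (F1), we write $\chi(u,M)$ as $\exists z\ f(u,M,z)=0$, where $f$ is a vector of quadratic polynomials.

The parameters are $\alpha=(u,t,\pi)$, where $t$ is a scalar and $\pi$ lists $z$ and the coefficients of $M$. They range over the whole affine space. Put
\[
e(\alpha)=\big(u,\ t(1-t),\ (1-t)\pi,\ t\,f(u,\pi)\big).
\]
The use of $t$ to plant the extra solution $t=0$, $\pi=0$ follows~\cite{DZBL}. Let $l_1$ and $l_2$ be the lengths of $e(\alpha)$ and $(t,\pi)$, and let $R_1=\F[\eps]/(\eps^{l_1+l_2})$. Let $\gamma(\alpha)\in R_1$ have the coefficients $(e(\alpha),t,\pi)$, in order of increasing degree. Then $\gamma(\alpha)$ determines $\alpha$, and $\eps^{l_2}\gamma(\alpha)$ carries exactly the information $e(\alpha)$. Apply Lemma~\ref{lem:blocks} to
\[
G_0(\alpha)=\big(M\ \big|\ (1-t)I_{k+1}\big),\qquad G_1(\alpha)=(t+\eps^{l_2})\,(1,\gamma(\alpha),0,\ldots,0)^T.
\]
The resulting model is computable in polynomial time and satisfies the stated restrictions.

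\emph{Suppose that the sentence is true.} Given $\alpha$, take $\rho_1=1$ in the first experiment, and let $\beta=(\tilde u,\tilde t,\tilde\pi)$ be a rival. Then $G_1(\alpha)$ is a multiple of $G_1(\beta)$. Comparing the first two coordinates gives
\[
(t+\eps^{l_2})(\gamma(\alpha)-\gamma(\beta))=0.
\]
If $t\ne0$, the first factor is a unit, so $\beta=\alpha$, a contradiction.

Let $t=0$. Then $e(\beta)=e(\alpha)$, so $\tilde u=u$ and $\tilde t\in\{0,1\}$. If $\tilde t=0$, then $\tilde\pi=\pi$ and again $\beta=\alpha$. Hence $\tilde t=1$ and $f(u,\tilde\pi)=0$, so $\chi(u,\tilde M)$ holds. We are still free to choose $\rho_0$ in each experiment. Take $w^*$ with $\forall v\ \varphi(u,w^*,v)$. Since $G_0(\alpha)$ is surjective for $t=0$, we can make the $k$ vectors $G_0(\alpha)\rho_0$ equal to the columns of $H$. These columns then lie in the image $\tilde MR_0^k$ of $G_0(\beta)$, contrary to (b). So $\alpha$ has an informative tuple.

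\emph{Suppose that the sentence is false.} Take $u$ as in (a), let $\alpha=(u,0,0)$, and consider any $k$ experiments. Let $M$ be the matrix whose columns are the $k$ vectors $G_0(\alpha)\rho_0$. By (a), there is $z$ with $f(u,M,z)=0$. Put $\beta=(u,1,(M,z))$. The image of $G_0(\beta)$ contains the columns of $M$. Moreover, $e(\beta)=e(\alpha)$, so
\[
G_1(\alpha)=\eps^{l_2}(1+\eps^{l_2})^{-1}G_1(\beta).
\]
Thus $\beta$ is a rival, and $\alpha$ has no informative tuple.
\end{proof}

\subsubsection{Folds and open sets of parameters}
In the last proof, all parameter values without an informative tuple lie on the hyperplane $t=0$. For Theorem~\ref{thm:real}(1) we need an open set of such values. Until the end of Section~\ref{sec:lower}, we take $\F=\R$.

We first replace trajectories by a simpler kind of measurement. Let $f_1,\ldots,f_N$ and $a_1,b_1,\ldots,a_q,b_q$ be rational functions without poles on a set $D_0$. For $\theta=(\theta_1,\ldots,\theta_q)\in(\R^2\setminus\{0\})^q$, put
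\[
\Phi_j=\theta_{j1}a_j+\theta_{j2}b_j.
\]
We say that $\beta\in D_0$ \emph{matches} $\alpha\in D_0$ if all $f_i$ and all $\Phi_j$ take the same values at $\alpha$ and $\beta$. We say that $\theta$ \emph{separates} $\alpha$ if only $\alpha$ matches $\alpha$. Rescaling the vectors $\theta_j$ affects neither notion.

\begin{lemma}\label{lem:pairs}
From these data one computes in polynomial time a model with $k+2$ outputs, constant diagonal $A$, and parameters $(\alpha,\gamma)\in D_0\times\R^{q(k-1)}$ such that:
\begin{enumerate}
\item if no $\theta$ separates $\alpha$, then $(\alpha,\gamma)$ has no informative $k$-tuple;
\item if a nonempty open set of $\theta$ separates $\alpha$, then $(\alpha,\gamma)$ has a nonempty open set of informative $k$-tuples.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\gamma=(\gamma_1,\ldots,\gamma_q)$ with $\gamma_j\in\R^{k-1}$, and let $P_j=(a_j(\alpha),b_j(\alpha),\gamma_j)\in\R^{k+1}$. Take scalar states $x_i$ and vector states $X_j\in\R^{k+1}$ with
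\[
x_i'=-ix_i,\qquad X_j'=-(N+j)X_j,\qquad
y=\sum_i(1,f_i(\alpha),0,\ldots,0)^Tx_i+\sum_j\binom{X_j}{P_j\cdot X_j}.
\]
The summands have distinct eigenvalues, so the trajectory determines each of them. Given $k$ experiments, let $V_j$ be the orthogonal complement of the $k$ initial values of $X_j$. A point $(\beta,\tilde\gamma)\neq(\alpha,\gamma)$, with vectors $\tilde P_j$, is a rival exactly when
\begin{itemize}
\item $\tilde P_j-P_j\in V_j$ for all $j$, and
\item $f_i(\beta)=f_i(\alpha)$ whenever $x_i(0)\ne0$ in some experiment.
\end{itemize}

To prove (1), choose $0\ne n_j=(n_{j1},n_{j2},\bar n_j)\in V_j$. If $n_{j1}=n_{j2}=0$ for some $j$, then adding $\bar n_j$ to $\gamma_j$ gives a rival. Otherwise put $\theta_j=(n_{j2},-n_{j1})$, and let $\beta\ne\alpha$ match $\alpha$. Then
\[
(a_j,b_j)(\beta)-(a_j,b_j)(\alpha)=\lambda_j(n_{j1},n_{j2})
\]
for some $\lambda_j\in\R$. Setting $\tilde\gamma_j=\gamma_j+\lambda_j\bar n_j$ gives a rival.

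To prove (2), consider the tuples for which all $x_i(0)$ are nonzero in the first experiment and, for each $j$, the initial values of $X_j$ are linearly independent. Then $V_j$ is spanned by their cross product $n_j$. The map from such tuples to $(n_j)_j$ is continuous and onto $(\R^{k+1}\setminus\{0\})^q$. So, for a nonempty open set of tuples, the vectors $\theta_j=(n_{j2},-n_{j1})$ are nonzero and separate $\alpha$. For such a tuple, a rival $(\beta,\tilde\gamma)$ has $\beta=\alpha$. Then $\tilde P_j-P_j$ is a multiple of $n_j$ whose first two coordinates vanish. Hence $\tilde\gamma=\gamma$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:gap}
From a sentence~\eqref{eq:bounded} one computes in polynomial time a model with $k+2$ outputs and constant diagonal $A$, together with a product $D$ of open intervals, such that:
\begin{enumerate}
\item if the sentence is true, then every point of $D$ outside one hyperplane has a nonempty open set of informative $k$-tuples;
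\item if it is false, then $D$ contains a nonempty open set of points that have no informative $k$-tuple.
\end{enumerate}
In particular, by \textup{(F3)}, both $L^{\mathrm{ae}}_{k+2,k}$ and $L^{\mathrm{op}}_{k+2,k}$ are $\Pi_3(\R)$-hard.
\end{lemma}
\begin{proof}
\emph{Step 1: normalization.} We may assume that $r\geqslant1$, that $\deg p\leqslant4$, and that $|p|\leqslant1$ on the cube, where $p$ now has rational coefficients. To lower the degree, scale $p$ so that the absolute values of its coefficients sum to $1$. Add to $v$ a variable for each partial product of each monomial, and one more variable $v_*$. Let $e_1,\ldots,e_g$ be the residuals of the quadratic equations defining the partial products and of the linear equation that expresses $(1+v_*)/2=p$ in the new variables. On the cube, $|(1+v_*)/2-p|\leqslant\sum|e_i|$. Therefore $p>0$ if and only if
\[
(1+v_*)^2/4-g\sum e_i^2>0
\]
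for some values of the new variables in $[-1,1]$. Replace $p$ by this quartic and scale again.

\emph{Step 2: the construction.} Let $\Lambda=10^4$ and $\psi(x)=(4x^3-x)/100$. On $[-1,1]$,
\[
|\psi|\leqslant0.03,\qquad -0.01\leqslant\psi'\leqslant0.11.
\]
Let $\sigma(x)=\cos(4\Lambda\arccos x)$ be the Chebyshev polynomial of degree $4\Lambda$. The image of $[-1/\Lambda,1/\Lambda]$ under $4\Lambda\arccos$ has length at least $8>2\pi$. So $\sigma$ maps both $[-1/\Lambda,1/\Lambda]$ and $[-1,1]$ onto $[-1,1]$. We apply $\sigma$ to tuples coordinatewise.

The parameters are
\[
\alpha=(u,\omega,z,t,c)\in D_0=(-1,1)^d\times(-1,1)^r\times(-1,1)^{l+1}\times(0,1)\times(0,1),
\]
where $z=(z_0,\ldots,z_l)$. Define
\begin{align*}
S&=\Big(p\big(u,\sigma(\omega),\sigma(z_1,\ldots,z_l)\big)-(1-t)-\sigma(z_0)^2\Big)^2,\\
h&=1+c+t\left(\frac{S}{(1-t)^3}+3\Lambda(1-t)-3\right).
\end{align*}
From the coefficients of $S$, compute a rational $\kappa>0$ such that the Hessian of $\kappa S$ with respect to $z$ has operator norm at most $1/16$ on the closure of $D_0$.

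We apply Lemma~\ref{lem:pairs} with the functions $f_i$ equal to
\[
u_1,\ldots,u_d,\qquad t(1-t),\qquad(2t-1)h,
\]
and with one pair $(a,b)$ for each coordinate of $(\omega,z)$:
\begin{align*}
\text{for }\omega_i:&\quad a=(1+\Lambda t)\omega_i,&&b=t+\psi(\omega_i),\\
\text{for }z_j:&\quad a=(1+\Lambda t)z_j+\frac{\kappa t}{(1-t)^4}\frac{\partial S}{\partial z_j},&&b=tz_j+\psi(z_j).
\end{align*}
All degrees are bounded by an absolute constant, so these functions can be expanded in polynomial time.

We mark the coordinates of a second point $\beta$ with a tilde. If $t\ne1/2$, then all $f_i$ agree at $\alpha$ and $\beta$ exactly when $\tilde u=u$ and
\begin{equation}\label{eq:sides}
\big(\tilde t=t,\ \ h(\beta)=h(\alpha)\big)\qquad\text{or}\qquad\big(\tilde t=1-t,\ \ h(\beta)=-h(\alpha)\big).
\end{equation}
Since $S\geqslant0$, we also have
\begin{equation}\label{eq:pos}
h>0\quad\text{whenever}\quad 1-t\geqslant1/\Lambda\ \ \text{or}\ \ S\geqslant3(1-t)^3.
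\end{equation}

\emph{Step 3: the sentence is true.} Fix $\alpha$ with $t\neq1/2$. We find a nonempty open set of $\theta$ that separates $\alpha$.

For $\omega_i$, take the direction $(1,\mu_i)$ with $|\mu_i|<5$. For every value of $\tilde t$, the function $a+\mu_ib$ has derivative at least $0.45$ in $\tilde\omega_i$.

For $z_j$, take the direction $(1,\nu_j)$ if $t<1/2$, and $(\nu_j,1)$ if $t>1/2$. Keep $u,\omega,t$ fixed and regard the $a$'s and the $b$'s of the $z$-pairs as two maps of $z$. Both are Lipschitz. If $t<1/2$, then $t/(1-t)^4\leqslant8$, so the first map multiplies distances by at least $1/2$. If $t>1/2$, the second map multiplies distances by at least $0.49$. Hence, for all sufficiently small $\nu_j$, the values $\Phi_j$ of the $z$-pairs determine $z$.

With these choices, a matching point with $\tilde t=t$ has $\tilde\omega=\omega$, then $\tilde z=z$, and then $\tilde c=c$ by~\eqref{eq:sides}. It remains to exclude $\tilde t=1-t$ for a nonempty open set of $\mu$. There are three cases.

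(i) If $1/\Lambda\leqslant t\leqslant1-1/\Lambda$, then $h(\alpha)$ and $h(\beta)$ are both positive by~\eqref{eq:pos}. This contradicts~\eqref{eq:sides}.

(ii) If $t>1-1/\Lambda$, take $4<|\mu_1|<5$ with $\mu_1\omega_1\geqslant0$. For the pair of $\omega_1$, we have $|a+\mu_1b|\geqslant4(t-0.03)>3$ at $\alpha$. At $\beta$, we have $|a+\mu_1b|\leqslant2+5(\tilde t+0.03)<3$. So $\beta$ does not match $\alpha$.

(iii) If $t<1/\Lambda$, choose $w$ such that $p(u,w,v)\leqslant0$ for all $v\in[-1,1]^l$. Choose $\omega^*\in[-1/\Lambda,1/\Lambda]^r$ with $\sigma(\omega^*)=w$, and put
\[
\mu_i^*=\frac{(1+\Lambda t)\omega_i-(1+\Lambda\tilde t)\omega_i^*}{\tilde t-t+\psi(\omega_i^*)-\psi(\omega_i)}.
\]
The numerator has absolute value below $3.1$ and the denominator exceeds $0.9$, so $|\mu_i^*|<4$. For $\mu=\mu^*$, the equations of the $\omega$-pairs have the solution $\tilde\omega=\omega^*$. By the derivative bound above, for $\mu$ close to $\mu^*$ every solution $\tilde\omega$ is close to $\omega^*$. So, for $\mu$ in a neighborhood of $\mu^*$, a matching point satisfies $p(u,\sigma(\tilde\omega),v)\leqslant t/2$ for all $v\in[-1,1]^l$. As $1-\tilde t=t$, this gives $S(\beta)\geqslant t^2/4\geqslant3t^3$. By~\eqref{eq:pos}, both $h(\alpha)$ and $h(\beta)$ are positive, again contradicting~\eqref{eq:sides}.

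Lemma~\ref{lem:pairs}(2) now gives (1), with the hyperplane $t=1/2$.

\emph{Step 4: the sentence is false.} The function $u\mapsto\min_w\max_vp(u,w,v)$ is continuous on $[-1,1]^d$ and is positive somewhere. So it is at least some $\delta>0$ on a nonempty open set $U\subset(-1,1)^d$. Consider the open set of $\alpha\in D_0$ with
\[
u\in U,\qquad 1/3<c<2/3,\qquad t,\ |\omega_i|,\ |z_j|<\tau.
\]
We show that, for small $\tau>0$, no $\theta$ separates such an $\alpha$. We write $o(1)$ for quantities that tend to $0$ with $\tau$, uniformly in all other choices. All $a_j(\alpha)$ and $b_j(\alpha)$ are $o(1)$, and $h(\alpha)=1+c+o(1)$. Call $\theta_j$ \emph{steep} if $|\theta_{j2}|\geqslant200|\theta_{j1}|$.

\emph{Case A: some $\theta_j$ is steep.} Scale all $\theta_j$ to unit length. We look for $\beta$ with $\tilde u=u$ and $\tilde t=t$. If $x$ is the coordinate of $(\tilde\omega,\tilde z)$ that belongs to the $j$th pair, then
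\[
\Phi_j(\beta)-\Phi_j(\alpha)=\theta_{j1}x+\theta_{j2}\psi(x)+o(1).
\]
If $\theta_j$ is not steep, then $|\theta_{j1}|>1/201$, and the main term equals $\pm\theta_{j1}/2$ at $x=\pm1/2$. If $\theta_j$ is steep, then $|\theta_{j2}|>0.99$, and we use
\[
\psi(1/4)=-3/1600,\qquad\psi(3/4)=15/1600.
\]
The main term then has opposite signs at $x=1/4$ and $x=3/4$, and its absolute value at both points is at least $|\theta_{j2}|/1600$.

Form the box with side $[1/4,3/4]$ for each steep pair and side $[-1/2,1/2]$ for each other pair. For small $\tau$, the $j$th difference has opposite signs on the two faces orthogonal to the $j$th axis. By the Poincar\'e--Miranda theorem~\cite{Kulpa}, all differences vanish at some point $(\tilde\omega,\tilde z)$ of the box. The pairs do not involve $c$, and the equation $h(\beta)=h(\alpha)$ has a solution $\tilde c=c+o(1)\in(0,1)$. So $\beta$ matches $\alpha$. The two points differ, because a steep coordinate of $\beta$ is at least $1/4$.

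\emph{Case B: no $\theta_j$ is steep.} Scale so that $\theta_j=(1,\mu_j)$ with $|\mu_j|<200$. Then $\Phi_j(\alpha)=o(1)$. We look for $\beta$ with $\tilde u=u$ and $\tilde t=1-t$.

For the pair of $\omega_i$, with slope $\mu$, the function $a+\mu b$ equals $\pm(1+\Lambda\tilde t)/2+\mu\tilde t$ at $\tilde\omega_i=\pm1/2$. So it takes the required value at some $\tilde\omega_i\in(-1/2,1/2)$. Fix such an $\tilde\omega$.

Now index the $z$-pairs by $0\leqslant j\leqslant l$. Their equations say that $\tilde z$ is a critical point of
\[
W(\zeta)=\frac{\kappa\tilde t}{t^4}\,S(u,\tilde\omega,\zeta,\tilde t)+\sum_{j=0}^lW_j(\zeta_j),
\]
where
\[
W_j(x)=\frac{\Gamma_jx^2}{2}+\mu_j\int_0^x\psi-\Phi_j(\alpha)x,\qquad\Gamma_j=1+(\Lambda+\mu_j)\tilde t.
\]
For small $\tau$, we have $\Lambda/2<\Gamma_j<3\Lambda/2$ and $|W_j(x)-\Gamma_jx^2/2|\leqslant7$ on $[-1,1]$. Hence $|W_j|<\Lambda$ on $[-1,1]$, and $W_j(\pm1)>W_j(x)$ whenever $|x|\leqslant1/2$.

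Let $\tilde z$ minimize $W$ on $[-1,1]^{l+1}$. Suppose that $|\tilde z_j|=1$ for some $j$. Replacing $\tilde z_j$ by a point of $[-1/\Lambda,1/\Lambda]$ with the same value of $\sigma$ would preserve $S$ and decrease $W_j$, which is impossible. So $\tilde z$ is an interior point, and hence a critical point.

If $\tau<\delta$, there is $v\in[-1,1]^l$ with $t<p(u,\sigma(\tilde\omega),v)\leqslant1$. Choose $\zeta$ with $\sigma(\zeta_1,\ldots,\zeta_l)=v$ and $\sigma(\zeta_0)^2=p(u,\sigma(\tilde\omega),v)-t$. Then $S(u,\tilde\omega,\zeta,\tilde t)=0$, and $W(\tilde z)\leqslant W(\zeta)$ gives
\[
\frac{S(\beta)}{t^3}\leqslant\frac{2\Lambda(l+1)\,t}{\kappa\tilde t}=o(1).
\]
Therefore $h(\beta)=\tilde c-2+o(1)$, where the error term does not depend on $\tilde c$. The equation $h(\beta)=-h(\alpha)$ thus has a solution $\tilde c=1-c+o(1)\in(0,1)$. By~\eqref{eq:sides}, $\beta$ matches $\alpha$, and $\beta\ne\alpha$ since $\tilde t\ne t$.

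Lemma~\ref{lem:pairs}(1) now gives (2).
\end{proof}

\subsection{Upper bounds for the complexity of identifiability}\label{sec:upper}
The upper bounds do not require computing the IO-equations. This avoids the exponential growth of their expansions that is pointed out in~\cite{OS}.

\begin{lemma}\label{lem:upper}
Over every field and in both models, $L_{\mathrm{inj}}$ and $L_{\mathrm{gioid}}$ lie in $\Pi_1(\F)$, and $L_{m,k}$ lies in $\Pi_3(\F)$. If $m\leqslant k$, then $L_{m,k}\in\Pi_1(\F)$.

Over $\R$, we have $L^{\mathrm{ae}}_{m,k},L^{\mathrm{op}}_{m,k}\in\Pi_3(\R)$ and $L^{\mathrm{gen}}_{m,k}\in\Pi_1(\R)$. If $m\leqslant k$, then $L^{\mathrm{ae}}_{m,k}=L^{\mathrm{op}}_{m,k}\in\Pi_1(\R)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(1), the conditions
\[
Y(\alpha,\xi_\nu)\in B(\beta),\qquad B(\alpha)\subset B(\beta),\qquad B(\alpha)=B(\beta)
\]
are rank conditions on matrices built from $O(\alpha)$, $O(\beta)$, and $\xi_\nu$. Gaussian elimination tests them with polynomially many field operations and no extra constants. By (F1), any such test, as well as its negation, can be written as a universal formula of polynomial size.

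Membership in $L_{\mathrm{inj}}$ or $L_{\mathrm{gioid}}$ is a polynomial-time condition on all pairs $(\alpha,\beta)$. By Lemma~\ref{lem:basic}(2), so is membership in $L_{m,k}$ for $m\leqslant k$. This gives the bounds $\Pi_1(\F)$.

In general, let $E(\alpha,\xi,\beta)$ say that $\alpha\notin D$ or that $\beta$ is not a rival of $\alpha$ for $\xi$. The four languages are defined by
\begin{align*}
L_{m,k}&:\ \forall\alpha\ \exists\xi\ \forall\beta\ E,&
L^{\mathrm{ae}}_{m,k}&:\ \forall^*\alpha\ \exists\xi\ \forall\beta\ E,\\
L^{\mathrm{op}}_{m,k}&:\ \forall^*\alpha\ \exists^*\xi\ \forall\beta\ E,&
L^{\mathrm{gen}}_{m,k}&:\ \forall\alpha\ \forall^*\xi\ \forall\beta\ E.
\end{align*}
The first sentence has the required form. By (F2), the next two can be put in the form $\forall\exists\forall$, and the last one in the form $\forall$.

Finally, let $m\leqslant k$ and $\F=\R$. By Lemma~\ref{lem:basic}(2), both $L^{\mathrm{ae}}_{m,k}$ and $L^{\mathrm{op}}_{m,k}$ are defined by
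\[
\forall^*\alpha\ \forall\beta\ \big(\alpha,\beta\in D\ \wedge\ B(\alpha)\subset B(\beta)\ \Rightarrow\ \alpha=\beta\big),
\]
and (F2) applies again.
\end{proof}

\begin{corollary}
Let $m>k$; for example, take two outputs and one experiment.
\begin{enumerate}
\item Over every field, $L_{m,k}\leq_pL_{\mathrm{inj}}$ if and only if $\Pi_3(\F)=\Pi_1(\F)$.
\item In the bit model, $L_{m,k}$ is $\Pi_3^p$-complete over every finite field.
\item Over $\mathbb{Q}$, the language $L_{m,k}$ is undecidable, even with an oracle for $L_{\mathrm{inj}}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (1) and (2) follow directly from Theorem~\ref{thm:main}. For (3), the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat} shows that the truth of sentences
\[
\forall a\in\mathbb{Z}\ \ \exists b\in\mathbb{Z}^r\ \ P(a,b)=0
\]
is $\Pi^0_2$-complete in the arithmetical hierarchy. By Koenigsmann's theorem~\cite{Koe}, the set $\mathbb{Q}\setminus\mathbb{Z}$ is defined in $\mathbb{Q}$ by an existential formula $\nu(a)$. So the sentence above is equivalent to the following sentence over $\mathbb{Q}$:
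\[
\forall a\ \Big(\nu(a)\ \vee\ \exists b\ \big(P(a,b)=0\ \wedge\ \neg\nu(b_1)\wedge\ldots\wedge\neg\nu(b_r)\big)\Big).
\]
This has a prenex form $\forall\exists\forall$, so $L_{m,k}$ is $\Pi^0_2$-hard by Lemma~\ref{lem:hard}. The complement of $L_{\mathrm{inj}}$ over $\mathbb{Q}$ is recursively enumerable, and a recursively enumerable oracle cannot decide a $\Pi^0_2$-hard set.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} covers all $m$ and $k$. For $L^{\mathrm{ae}}_{m,k}$ and $L^{\mathrm{op}}_{m,k}$ with $m=k+1$, we have the upper bound $\Pi_3(\R)$ but do not know whether it is attained.
\end{remark}

\end{document}
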